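# A Farey Law for the Memory of a Slowly Driven Neuronal Oscillator with Weak Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The response of a noisy pacemaker neuron to time-varying impulses is described by a product of Markov operators. We determine what this product retains of the initial state when the input varies slowly, in $N\to\infty$ steps, and the noise strength is $\epsilon=o(1/(N\sqrt{\log N}))$. The results cover smooth invertible phase transition curves, and the Poincaré oscillator with impulse amplitude below one and a large relaxation rate. We assume a generic condition on the relevant locking regions and exclude a vanishing fraction of input offsets.

A monotone sweep collapses almost all initial phases to exactly $q$ separated states, where $q$ is the least denominator among the rotation numbers crossed. Between locked responses, the product reduces to a composition of roundings along a chain of Farey fractions. If each input level is held for a random number of impulses, the roundings become independent. The limiting law of phase differences then depends only on the path of the rotation number, and not on the oscillator. For example, two distinct states survive each modulation cycle between rotation numbers $1/2$ and $1/3$ with probability $2/3$.

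For an infinite relaxation rate and $N^{-1/2}\ll\epsilon\ll(\log N)^{-1/2}$, we show instead that any change of the rotation number erases the initial state. Intermediate noise strengths remain open.

## I. INTRODUCTION

Spike timing can represent the present input to a neuron only as far as it has stopped depending on the neuron's earlier state. How much past activity a neuron retains is therefore a basic question for temporal coding. For pacemaker neurons it can be studied with modulated impulse trains [1] and with impulse-driven limit-cycle models [2].

Yamanobe [3,4] represented the response of a noisy oscillator by a product of stochastic phase transition operators (SPTOs). In [4] he noted that the discretized product is weakly ergodic and computed its response to ramps of the input rate. The firing rate depended on distant parts of the ramp and on its direction. He asked how the individual operators, and their order, determine the product. Weak ergodicity does not answer this, because with weak noise the time it requires can far exceed the duration of the input.

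For constant input, memory can be read from the spectrum of one operator [5–7]. For slowly varying input, the closest results concern a single locking region or bifurcation. They include contraction and canards in slow–fast flows on the torus [8,9], synchronization by slow frequency modulation [10], and noisy slow passage [11]. An impulse-driven oscillator, however, typically crosses infinitely many locking regions whenever its rotation number changes. The slower the input, the more of these regions have time to contract the phase. One might expect all memory to disappear in the slow limit.

In this paper we show that the contractions combine in a rigid arithmetic way. Assume that the noise is weak and that the relevant locking regions each contain an input with just one attracting and one repelling cycle, both hyperbolic. Then, for most input offsets, we find the number of states retained by a monotone sweep (Theorem 1). We also find the form of the product for piecewise monotone inputs, and its universal limit law under random holding times (Theorem 2). Theorem 3 treats stronger noise at infinite relaxation rate.

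The main tool compares one trajectory with a time-shifted copy of another. Comparison with translates is classical in Aubry–Mather theory [12]. Compositions of randomly rotated monotone circle maps were studied by Norris and Turner [13], for localized maps with a Brownian limit. We know of no earlier form of the least-denominator rule or of the limit law obtained here.

## II. METHODS

### A. Stochastic Poincaré oscillator

The Poincaré oscillator is $\dot r=Kr(1-r)$, $\dot\phi=1$. An impulse shifts the membrane potential $r\cos2\pi\phi$ by $A$, where $0<|A|<1$. White noise of strength $\epsilon$ acts on the same variable. We lift $\phi$ to $\mathbb R$.

Let $T_I$ be the noise-free map from just before one impulse to just before the next. The interimpulse interval $I$ ranges over a compact interval in $(0,\infty)$. For $K=\infty$ we have $T_I=F+I$, where the phase transition curve satisfies

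$$
F(0)=0,\qquad F'(\phi)=\frac12+\frac{1-A^2}{2|e^{2\pi i\phi}+A|^2}. \tag{1}
$$

The one-dimensional SPTO of [4] is the transition operator, modulo 1, of

$$
\phi_{n+1}=F(\phi_n)+I_n+\epsilon\,\sigma(\phi_n,I_n)\,\xi_n. \tag{2}
$$

Here the $\xi_n$ are independent standard Gaussian variables, and $\sigma^2=(2\pi)^{-2}\int_0^I\sin^2 2\pi(F(\phi)+s)\,ds>0$.

We treat finite and infinite $K$ together. Let $X=\mathbb R\times[-b,b]$, $b\ge0$, with points $x=(\phi,u)$, and write $x+l=(\phi+l,u)$. For a vector $v$ put

$$
|v|=|v_\phi|+|v_u|,\qquad m(v)=v_\phi-|v_u|.
$$

We write $x\preceq y$ if the *margin* $m(y-x)$ is nonnegative. The function $m$ is concave, and $m(v+e)\ge m(v)-|e|$.

An *ordered oscillator* is a family $T_I:X\to X$, of class $C^2$ in $(x,I)$, with $T_I(x+1)=T_Ix+1$ and the following properties.

**(O1)** There is $\lambda\in(0,1)$ such that, for $x\preceq y$ and $I\le I'$,

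$$
m(T_{I'}y-T_Ix)\ge\lambda\,[\phi(y)-\phi(x)+I'-I].
$$

**(O2)** $T_I$ acts diffeomorphically on an invariant periodic $C^1$ graph $\Gamma_I$. This graph has slope at most $1/2$ in modulus and depends continuously on $I$. There is a continuous retraction $\pi_I:X\to\Gamma_I$, commuting with $T_I$ and with integer shifts, such that $|T_I^nx-T_I^n\pi_Ix|\to0$ uniformly in $x$.

Every $C^2$ phase transition curve of degree one with $F'>0$ gives an ordered oscillator with $b=0$.

So does the Poincaré oscillator with large $K$, for some $b>0$. Indeed, $u=1/r-1$ obeys $\dot u=-Ku$, so

$$
T_I(\phi,u)=\big(F(\phi,u)+I,\ e^{-KI}G(\phi,u)\big)
$$

with $F$ and $G$ smooth near $u=0$. Choose the strip so narrow that $\partial_\phi F\ge1/2$, and rescale $u$ so that $|\partial_uF|\le1/4$. The second component tends to zero in $C^1$ as $K\to\infty$. Integration along the segment from $(x,I)$ to $(y,I')$ then gives (O1) with $\lambda=1/8$.

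Property (O2) is the invariant manifold theorem for annulus maps with $\partial_\phi F$ bounded below and a sufficiently $C^1$-small second component [14]. That theorem also shows that $\Gamma_I$ tends to $\{u=0\}$ in $C^1$ as $K\to\infty$.

### B. Phase locking

The rotation number $\rho(I)$ of $T_I$ on $\Gamma_I$ is continuous and nondecreasing. Fractions are always reduced, and $c,C$ denote positive constants. Poincaré's theory of circle maps and (O2) give two facts.

**(P1)** If $k,l$ are integers with $k\rho(I)>l$, then $m(x_{n+k}-l-x_n)\ge c$ along every orbit of $T_I$, after a bounded transient.

**(P2)** If $\rho(I)$ is irrational, let the *phase* $\theta_I$ be $\pi_I$ followed by the semiconjugacy to the rotation. If $\theta_I(y)-\theta_I(x)\ge\delta>0$, then $m(T_I^ny-T_I^nx)\ge c(\delta)$ for $n\ge n(\delta)$. In particular, $\theta_I$ preserves order.

We call $I$ *simple* if $\rho(I)=p/q$ and the circle map has exactly two cycles, both hyperbolic. List the lifted attracting points in increasing order as $a_j$, so that $a_{j+q}=a_j+1$ and $T_Ia_j=a_{j+p}$. Define $\theta_I=j/q$ on the basin of $a_j$.

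We call $I$ *regular* if it is simple or $\rho(I)$ is irrational. In both cases

$$
\theta_I(x+1)=\theta_I(x)+1,\qquad \theta_I(T_Ix)=\theta_I(x)+\rho(I).
$$

By (O1), the derivative maps the nonzero vectors of the cone $\{m\ge0\}$ into its interior. By the Perron–Frobenius theorem, the multiplier of a cycle along $\Gamma_I$ is therefore its dominant multiplier.

For simple $I$, choose points $a_j^\pm\in\Gamma_I$ close to $a_j$ on either side, so that the *traps*

$$
V_j=\{x:a_j^-\preceq x\preceq a_j^+\}
$$

satisfy $T_IV_j\subset\operatorname{int}V_{j+p}$. Different traps are ordered with a positive margin.

**Proposition 1.** *For $T_I=F+I$, a simple value with rotation number $p/q$ exists in each of the following cases.*

1. *For a residual set of $C^2$ curves with $F'>0$, and all $p/q$.*
2. *For $F(\phi)=\phi+(B/2\pi)\sin2\pi\phi$ with $0<|B|<1$, and all $p/q$.*
3. *For the Poincaré oscillator, if $q\le2$, or if $|A|$ exceeds a constant $A_q<1$.*

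*In the last case a positive simple value remains simple for all sufficiently large $K$.*

*Proof.* (1) Simplicity is an open condition. For density, take the largest $I$ with $\rho(I)=p/q$. Then $T_I^q-p\ge\mathrm{id}$, with equality on some cycle. Add to $F$ a small nonnegative function that vanishes only on that cycle, and quadratically there. This leaves a single, nondegenerate parabolic cycle. A slightly smaller $I$ is simple.

(2) This case is well known. The map extends to $z\mapsto e^{2\pi iI}z\,e^{B(z-1/z)/2}$ on $\mathbb C\setminus\{0\}$. Each attracting cycle of this map attracts a critical point [15]. The two critical points are mirror images in the circle, so the circle carries at most one attracting cycle. No iterate is the identity, so the equation $T_I^q\phi=\phi+p$ defines $I$ as a nonconstant smooth function of $\phi$. Any attained regular value of this function is simple.

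(3) For $q=1$, note that $F-\mathrm{id}$ has exactly two critical points per period.

For $q=2$, take $I=1/2$ modulo 1 and put $\alpha=2\pi\phi$, $\psi=2\pi F(\phi)$. The points of period two satisfy

$$
\sin(\alpha-\psi)=A\sin\psi=A\sin\alpha,\qquad |\alpha-\psi|<\pi/2 .
$$

Hence $\sin\alpha=0$ or $\cos\alpha=-A/2$. These are two cycles, with multipliers $(1-A^2)^{-1}$ and $(1-A^2/2)^2$.

For general $q$, a half turn changes the sign of $A$, so let $A\uparrow1$. On $|\phi-k|<1/2$, $k\in\mathbb Z$, the curve $F$ tends locally in $C^1$ to $F_*(\phi)=(\phi+k)/2$. This is a map of Nagumo–Sato type [16]. Put

$$
k_n=\lfloor np/q\rfloor,\qquad \phi_n=2I+\sum_{j\ge1}2^{-j}k_{n-j}. \tag{3}
$$

As $n$ varies, $k_n-k_{n-j}$ varies by at most 1, and it is constant for $j=q$. Thus $\phi_n-k_n$ varies by less than 1, and we can choose $I$ with all $|\phi_n-k_n|<1/2$. Then (3) is an attracting cycle of $F_*+I$. It has a locally unique continuation for $A$ near 1.

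Since $F'>1/2$, any cycle with multiplier at most 1 has $F'\le2^q$ at each of its points. There (1) gives $|e^{2\pi i\phi}+A|\ge c\sqrt{1-A}$, so $F-F_*\to0$. Start the cycle at its first point in $[-1/2,1/2)$. Its nearest integers are then the $k_n$, so it converges to (3).

Hence, for $A$ near 1, all other cycles have multiplier greater than 1. There is then exactly one repelling point between consecutive attracting points. Persistence for large $K$ follows from $C^1$ convergence of the circle maps. ∎

### C. Input impulses

Let $\iota$ be a Lipschitz function from $[0,1]$ to the interior of the range of $I$. We assume that $[0,1]$ consists of finitely many pieces, on each of which $|\iota(t)-\iota(s)|\ge c|t-s|$. The input $(I_n)$ runs through the levels

$$
\iota(i/N)+\tau/N,\qquad i=0,\dots,N-1. \tag{4}
$$

Level $i$ is held for $\nu_i$ impulses, where $1\le\nu_i\le\bar\nu$ and $\bar\nu$ is fixed. The ramps of [4] have $1/\iota$ linear and $\nu_i=1$.

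The *offset* $\tau\in[0,1]$ shifts the input by an amount of the order of one step. A statement holds *for most offsets* if the measure of the exceptional $\tau$ tends to zero as $N\to\infty$, uniformly in $(\nu_i)$.

We write $x(t)$ for the state just before level $\lfloor Nt\rfloor$, and $\rho_t=\rho(\iota(t))$. Phases and traps at time $t$ are those of $\iota(t)$. A trajectory is *trapped* at $t$ if $x(t)$ lies in a trap.

Fix $\eta=\eta_N\to0$ with $\eta\ge1/N$. A trajectory is *admissible* if

$$
x_{n+1}=T_{I_n}x_n+e_n,\qquad |e_n|\le\eta/N. \tag{5}
$$

The one-step errors of the SPTO chain, and of the underlying stochastic differential equation, have Gaussian tails on the scale $\epsilon$. If $\epsilon N\sqrt{\log N}\to0$, both are therefore admissible with probability tending to one, for a suitable $\eta$. Different trajectories may have different errors.

### D. Comparison of trajectories

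Throughout, $N$ is large and $L=\lceil\log^2N\rceil$. The input changes by $o(1)$ over $O(L)$ levels. We may therefore move a time by $O(L/N)$ and keep its traps and phases. By continuity, (P1) and (P2) apply to admissible trajectories over bounded numbers of steps.

Near a time at which $\iota$ is simple, hyperbolic contraction gives the following, provided the traps are small.

**(T)** An admissible trajectory in $V_j$ moves to $V_{j+p}$. Two admissible trajectories that have the same input and start in the same trap are $O(\eta/N)$ apart after $L$ levels.

For two trajectories $x,z$, let $d(t)$ be the phase of $z(t)$ minus the phase of $x(t)$. When a bounded number of steps beyond a final time is needed, we continue with constant input and no noise.

**Lemma 1 (time-shift barrier).** *Let $\iota$ be monotone on $[s,t]$, and let $x,z$ be admissible with the same input. Let $k\ne0$ and $l$ be integers, with $k>0$ if $\iota$ increases and $k<0$ if it decreases.*

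*(a) If $m(x_{n+k}-l-z_n)\ge\kappa/N$ at some step, with $\kappa>0$ fixed, then*

$$
z_n\preceq x_{n+k}-l \tag{6}
$$

*from that step through time $t$.*

*(b) The hypothesis of (a) holds within $O(L)$ steps after $s$ in either of two cases:*

- *$\rho_s$ is irrational and $d(s)\le k\rho_s-l-\delta$, with $\delta>0$ fixed;*
- *$\iota(s)$ is simple, both trajectories are trapped, and $d(s)\le k\rho_s-l$.*

*(c) If $\rho_t$ is irrational, the hypothesis of (a) gives $d(t)\le k\rho_t-l+o(1)$. If $\iota(t)$ is simple and both trajectories are trapped at $t$, it gives $d(t)\le k\rho_t-l$.*

*Proof.* Put $y_n=x_{n+k}-l$ and $m_n=m(y_n-z_n)$. While $m_n\ge0$, (O1) gives

$$
m_{n+1}\ge\lambda m_n+\lambda(I_{n+k}-I_n)-2\eta/N. \tag{7}
$$

The middle term is nonnegative, and it is at least $c/N$ once in every $\bar\nu$ steps. Since $\eta\to0$, a margin of order $1/N$ survives any bounded number of steps. At each of the steps just mentioned it is restored to at least $c/(2N)$. This proves (a), including a bounded continuation beyond $t$.

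In the irrational case of (b), the phase of $y_n$ exceeds that of $z_n$ by $\delta-o(1)$ just after time $s$, and (P2) applies. In the simple case, strict inequality puts $y_n$ in a later trap than $z_n$, which gives a positive margin.

If equality holds, $y_n$ and $z_n$ lie in the same trap. From its attracting point start noise-free trajectories $y'$ and $z'$, with the inputs of $y$ and $z$ respectively. By (7) with $\eta=0$, we have $m(y_n'-z_n')\ge c/N$ after the first $\bar\nu$ steps. By (T), after $O(L)$ steps we have $|y_n-y_n'|+|z_n-z_n'|=o(1/N)$. This proves (b).

For (c), apply the order-preserving function $\theta_{\iota(t)}$ to (6), using the continuation beyond $t$. Each step adds $\rho_t+o(1)$ to the phase, and exactly $\rho_t$ for trapped trajectories. ∎

Thus the lines $d=k\rho-l$ are one-sided barriers for the phase difference, whatever locking regions lie between $s$ and $t$.

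The next lemma disposes of the noise. It also excludes canards, which are trajectories that follow a repelling cycle.

**Lemma 2.** *Fix $s<t$ and put $\beta=\sqrt\eta$. Let $x^\tau$ be the noise-free trajectory with offset $\tau$ that starts at $w$ at time $s$. For most offsets, with a bound on the exceptional measure that is uniform in $w$, the following hold.*

*(a) $|x^{\tau+\beta}(t)-x^{\tau-\beta}(t)|\le2\sqrt\beta$.*

*(b) If $\iota(t)$ is simple, these two points lie in the same trap.*

*(c) Every admissible trajectory $z$ with offset $\tau$ and $z(s)=w$ satisfies*

$$
x^{\tau-\beta}(t)\preceq z(t)\preceq x^{\tau+\beta}(t).
$$

*If $\iota(s)$ is simple and $w=a_j$, this holds whenever $z(s)\in V_j$.*

*Proof.* Allow $\tau\in[-1,2]$. By (O1), $x_n^\tau$ is nondecreasing in $\tau$. We claim that

$$
\phi(x_n^{2})-\phi(x_n^{-1})\le C\quad\text{for all }n. \tag{8}
$$

On a monotone piece, choose a fixed $k$ with $I_{n+k}\ge I_n+3/N$. The relation $x_n^2\preceq x_{n+k}^{-1}+l$ then persists along the piece. If (8) holds at the start of the piece, the relation holds there for a bounded integer $l$. Each step moves $\phi$ by a bounded amount, so induction over the pieces proves (8).

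It follows that

$$
\int_0^1\big[\phi(x^{\tau+\beta}(t))-\phi(x^{\tau-\beta}(t))\big]\,d\tau\le2C\beta .
$$

Since $|v|\le2v_\phi$ when $m(v)\ge0$, Markov's inequality gives (a).

For (b), let $W$ be a union of small convex neighborhoods of the lifted repelling points. By the Perron–Frobenius theorem and continuity, we can choose $W$ and $n_1$ with the following property. For inputs near $\iota(t)$, any $n_1$ steps at least double the margin of an ordered pair in one component of $W$. Giving the upper point a larger input only increases the margin.

The set $\Gamma_{\iota(t)}\setminus W$ is compact modulo 1 and lies in the attracting basins. By (O2), there is therefore $n_0$ such that a trajectory outside $W$ near time $t$ is trapped $n_0$ steps later. If $x^\tau(t)$ is not trapped, then $x^\tau$ lies in $W$ throughout the last $L$ steps, except possibly the final $n_0$.

Suppose two such offsets $\tau<\tau'$ give the same component of $W$ at the start of this stretch. They then share a component throughout it. Their initial margin is at least $\lambda(\tau'-\tau)/N$, so

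$$
\tau'-\tau\le CN2^{-L/n_1}\le1/N .
$$

By (8), only boundedly many components occur. The untrapped offsets thus lie in boundedly many intervals of length $1/N$. If $[\tau-\beta,\tau+\beta]$ misses these intervals, the trap is constant on it by continuity. This proves (b).

For (c), the gain $\lambda\beta/N$ in (O1) dominates any error of size $C\eta/N$ at every step. If only $z(s)\in V_j$ is known, follow $x^\tau$ for $L$ levels and then switch to $z$. By (T), the resulting trajectory starts at $a_j$ and has errors at most $C\eta/N$. The same argument applies to it. ∎

## III. RESULTS

### A. States retained by a monotone sweep

**Theorem 1.** *Consider an ordered oscillator and a monotone $\iota$. Let $p/q$ have the least denominator in the closed interval between $\rho_0$ and $\rho_1$. Suppose that $\iota(t_*)$ is simple with rotation number $p/q$ for some $0<t_*<1$.*

*Then there is $c>0$ such that, for most offsets, there exist*

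- *disjoint arcs $J_1,\dots,J_q$ of the circle $u=0$, each of length at least $c$, with total length $1-o(1)$, and*
- *states $w_1,\dots,w_q$ whose angular coordinates are at least $c$ apart modulo 1,*

*such that every admissible trajectory starting in $J_j$ ends within $o(1)$ of $w_j$, modulo 1.*

*Proof.* For $j\in\mathbb Z$, let $J_j$ be the set of $\phi$ for which both trajectories $x^{\tau\pm\beta}$ from $(\phi,0)$ lie in $V_j$ at time $t_*$. By monotonicity these sets are ordered intervals, and $J_{j+q}=J_j+1$. By Lemma 2(b) and Fubini's theorem, for most offsets they cover all but $o(1)$ of each period.

Admissible trajectories from $J_j$ reach $V_j$, by Lemma 2(c). Let $w_j$ be the endpoint of the noise-free trajectory that starts at $a_j$ at time $t_*$. Lemma 2 on $[t_*,1]$ shows that all admissible trajectories from $V_j$ end within $o(1)$ of $w_j$. This proves the theorem for $q=1$.

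For $q\ge2$, the equation

$$
kp-lq=1,\qquad 0<|k|<q, \tag{9}
$$

has one solution with each sign of $k$. Let $(k,l)$ have the sign required in Lemma 1, and let $(k',l')$ be the other solution. The functions $k\rho-l$ and $k'\rho-l'$ equal $1/q$ at $\rho=p/q$. They vanish only at fractions with denominator less than $q$. **Both are therefore positive on the whole swept interval.**

Let $x$ and $z$ start at $a_j$ and $a_{j+1}$ at time $t_*$. Apply Lemma 1 with the two trajectories exchanged and with the pair $(-k',-l')$. It gives $x_n\preceq z_{n-k'}+l'$ until the end of the sweep. Since $k'\rho_1>l'$, (P1) gives $m(z_n-l'-z_{n-k'})\ge c$ at the end. Hence $m(w_{j+1}-w_j)\ge c$.

It remains to bound the lengths of the arcs. Since $k\rho_0>l$, (P1) gives $m(x_{n+k}-l-x_n)\ge c$ at a fixed early step of any admissible trajectory $x$. If $z$ starts within a sufficiently small fixed distance $c'$ of $x$, then $m(x_{n+k}-l-z_n)\ge c/2$ at that step. Lemma 1 gives $d(t_*)\le1/q$ whenever both are trapped at $t_*$.

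If $|J_j|<c'/2$, there would be two points less than $c'$ apart in intervals $J_{j'}$ and $J_{j''}$ with $j'<j<j''$. They would have $d(t_*)\ge2/q$, a contradiction. ∎

Let $H_N$ be the product of the one-dimensional SPTOs, with $\epsilon N\sqrt{\log N}\to0$. Theorem 1 says that $H_Nh$ is weakly close to $\sum_j(\int_{J_j}h)\,\delta_{w_j}$ for every bounded density $h$.

If also $\epsilon\ge N^{-\gamma}$ for some fixed $\gamma$, there are densities $f_j$ concentrated near $w_j$ and independent of $h$ such that

$$
\Big\|H_Nh-\sum_{j=1}^q\Big(\int_{J_j}h\Big)f_j\Big\|_1\to0. \tag{10}
$$

To see this, let $f_j$ be the final density of the chain started at $a_j$ at time $t_*$. Drive two chains in $V_j$ with the same $\xi_n$. With probability $1-o(1)$, they are $O(e^{-cL})=o(\epsilon)$ apart after $L$ levels. Their next transition densities then differ by $o(1)$ in the 1-norm. In this sense the product has asymptotic rank $q$.

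Without noise, the existence of $q$ separated trajectories requires neither slowness nor simplicity.

**Proposition 2.** *Let $T_I=F+I$ with $F'>0$, and let $p/q$ have the least denominator in $[\rho(I_-),\rho(I_+)]$. For every finite monotone input in $[I_-,I_+]$, there are $q$ noise-free trajectories that remain at least $c$ apart modulo 1. The constant $c$ depends only on $F$ and $I_\pm$.*

*Proof.* We may take $q\ge2$ and, by reflection, a nondecreasing input. Extend it by $I_-$ to the left and $I_+$ to the right. Fix $I_*$ with $\rho(I_*)=p/q$, and list one of its lifted cycles as $a_j$. Number the steps so that $I_n\le I_*$ for $n<0$ and $I_n\ge I_*$ for $n\ge0$.

Let $x_0=a_j$ and $z_0=a_{j+1}$, and take $k>0>k'$ in (9). Comparison with $T_{I_*}$ gives

$$
x_0\le z_{-k'}+l',\qquad z_{-k}\ge x_0-l .
$$

Because the input is monotone, the first relation persists forward in time and the second persists backward. Since $k'\rho(I_+)>l'$ and $k\rho(I_-)>l$, we obtain

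$$
x_n\le T_{I_+}^{|k'|}z_n+l'\le z_n-c\quad(n\ge0),
$$

$$
z_n\ge T_{I_-}^kx_n-l\ge x_n+c\quad(n\le-k).
$$

The lower bound on $F'$ covers the remaining steps. ∎

### B. Universal form of the product

Write $\lfloor y\rfloor_q=\lfloor qy\rfloor/q$. A *random rounding* is the map

$$
R_q(y)=\lfloor y+U\rfloor_q,\qquad U\text{ uniform on }[0,1].
$$

A *Farey chain* is a sequence of times $t_0<\dots<t_\ell$ such that:

- $\iota$ is monotone between consecutive times;
- each $\iota(t_i)$ is simple, with rotation number $p_i/q_i$;
- $|p_iq_{i+1}-p_{i+1}q_i|\le1$.

We say that the input has *random holding times* if $\tau$ is uniform and the $\nu_i$ are independent of $\tau$ and of each other, with a fixed common law that gives positive probability to both 1 and 2.

**Theorem 2.** *Consider admissible trajectories of an ordered oscillator.*

*(a) Given a Farey chain, for most offsets there are constants $c_i$ with the following property. Every trajectory trapped at $t_0$ is trapped at each $t_i$, and its phases satisfy*

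$$
y_{i+1}=\lfloor y_i+c_i\rfloor_{q_{i+1}}. \tag{11}
$$

*(b) With random holding times, the map $y_0\mapsto y_\ell$, taken up to an additive constant, converges in law to the composition of independent roundings*

$$
R_{q_\ell}\circ\dots\circ R_{q_1}. \tag{12}
$$

*(c) Suppose that the holding times are random, that $\iota$ is regular at $0$, at $1$ and at its turning times, and that every rational value of $\rho_t$ has a simple value of $I$. Let $R^{(Q)}$ be the composition, in temporal order, of independent roundings $R_q$, one for each visit of $\rho_t$ to a fraction with denominator $q\le Q$.*

*For finitely many fixed initial states with phases $y^1,\dots,y^r$, the final phase differences converge in law as $N\to\infty$. Their limit is the limit in law, as $Q\to\infty$, of the differences of $R^{(Q)}(y^1),\dots,R^{(Q)}(y^r)$.*

*Proof.* (a) Consider one link of the chain, from $p/q$ to $p'/q'$. By Lemma 2, for most offsets there is a map

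$$
g:q^{-1}\mathbb Z\to q'^{-1}\mathbb Z,\qquad g(y+1)=g(y)+1,
$$

that gives the final trap of every initially trapped trajectory.

Take $y,y'\in q^{-1}\mathbb Z$ with $d=y'-y\notin\mathbb Z$. Write $d=kp/q-l$, where $0<|k|<q$ and $k$ has the sign required in Lemma 1. That lemma gives

$$
g(y')-g(y)\le k\frac{p'}{q'}-l\le d+\frac{|k|}{qq'}<d+\frac1{q'} .
$$

For integer $d$ we have $g(y')-g(y)=d$. Hence the oscillation of $g(y)-y$ is less than $1/q'$. With $c_i=\max_y(g(y)-y)$, we obtain

$$
y+c_i-1/q'<g(y)\le y+c_i ,
$$

which is (11).

(b) Set aside the first $L$ levels after each $t_i$, and let $S_i$ be the number of impulses in this block. By (T), the block adds $p_iS_i/q_i$ to every phase.

Apply (a) to the rest of each link. The resulting constants $c_i$ depend only on $\tau$ and on the holding times outside the blocks. The $S_i$ are independent of these and of each other. They are asymptotically uniform modulo $q_i$, because $\nu$ takes two consecutive values with positive probability.

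The link is therefore asymptotically $y\mapsto\lfloor y+v\rfloor_{q'}$, where $v$ is $c_i$ plus an independent uniform element of $q^{-1}\mathbb Z/\mathbb Z$. If the two fractions coincide, this map and $R_q$ are both translations of the grid.

Otherwise $q$ and $q'$ are coprime. Up to an additive constant, the map depends only on which of the $q$ intervals

$$
\Big[\frac{j}{qq'},\frac{j+1}{qq'}\Big),\qquad 0\le j<q,
$$

contains $v$ modulo $1/q'$. Each interval has probability $1/q$, whatever $c_i$ is. The same is true for the variable $U$ in $R_{q'}$. This proves (b).

(c) For large $Q$, choose a simple time in each visit, and include all simple end and turning times. Consecutive fractions of order $Q$ are Farey neighbors. The chosen times thus form Farey chains, which cover $[0,1]$ except for gaps at the finitely many end or turning times with irrational rotation number. If $\iota(0)$ is simple, the initial states are trapped after boundedly many steps.

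Let $\rho$ be one of these irrational rotation numbers, and let $\delta>0$. Choose $k_0$ such that the multiples $k\rho$ with $1\le k\le k_0$ are $\delta$-dense modulo 1. The same then holds for their negatives. For large $Q$, the adjacent fraction is within $\delta/k_0$ of $\rho$.

For any phase difference $d$ and either sign of $k$, there is therefore a barrier with $|k|\le k_0$ that lies between $d+\delta$ and $d+C\delta$ throughout the gap. By Lemma 2, the trajectories are trapped at the chosen times with probability $1-o(1)$. Apply Lemma 1 on each monotone part of the gap, to both orderings of a pair of trajectories. The gap changes their difference by at most $C\delta+o(1)$. In $R^{(Q)}$, the first rounding after an irrational start also changes differences by less than $\delta$ for large $Q$.

The roundings in (b) are asymptotically independent of everything earlier. Moreover,

$$
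\mathbb E|R_q(y)-R_q(y')|=|y-y'|,
$$

so they do not amplify errors in the mean. The bounded-Lipschitz distance between the law of the final differences and the law given by $R^{(Q)}$ is thus at most $C\delta+o(1)$. The first law does not depend on $Q$, and the second does not depend on $N$. Both families are consequently Cauchy and have the same limit. ∎

The law (12) contains none of the parameters of the oscillator, nor the shape of the input between turning points. It also does not change if the chain is refined. The infinitely many locking regions between two Farey neighbors therefore have no net effect on it.

### C. Forgetting under periodic modulation

**Corollary.** *Let $2\le q<q'$, and suppose that each rotation number $1/n$ with $q\le n\le q'$ has a simple value. Let the input, with random holding times, make $M$ round trips between simple values for $1/q$ and $1/q'$, starting at the former. Take two trapped admissible trajectories with initial phase difference $d_0\in(0,1)$. Their final difference $d_M$ satisfies*

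$$
\lim_{N\to\infty}\mathbb E[d_M(1-d_M)]=\Lambda^Md_0(1-d_0),\qquad
\Lambda=\frac{(q-1)(q'+1)}{(q+1)(q'-1)}. \tag{13}
$$

*The limiting probability that they occupy different traps modulo 1 lies between $4$ and $q^2/(q-1)$ times this quantity.*

*Proof.* The fractions $1/n$ form a Farey chain. A random rounding sends a difference to one of the two adjacent grid points and preserves its mean.

In the step from $n$ to $n+1$, the difference $d=j/n$ becomes $(j+1)/(n+1)$ with probability $d$, and $j/(n+1)$ otherwise. This is a draw from a Pólya urn, and it multiplies $\mathbb E[d(1-d)]$ by $1-(n+1)^{-2}$. The reverse step removes a random ball and multiplies the same quantity by $1-n^{-2}$.

The product of these factors over $q\le n<q'$ telescopes to $\Lambda$. Finally, the nonzero values of $d_M(1-d_M)$ lie in $[(q-1)/q^2,\,1/4]$. ∎

For $q=2$ and $q'=3$, the survival probability is exactly $(2/3)^M$. By Proposition 1, this applies to the Poincaré oscillator with $|A|$ close to 1 and large $K$. A single monotone passage over the same range retains both states, however slow it is.

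### D. Erasure by noise and the stochastic rotation number

For the chain (2) with density $h_n$, the instantaneous stochastic rotation number of [4], or firing rate, is

$$
\Omega_n=\frac1{I_n}\int_0^1\big(F(\phi)+I_n-\phi\big)h_n(\phi)\,d\phi .
$$

In the regime of Theorem 1, its final value is

$$
1+\iota(1)^{-1}\sum_j\Big(\int_{J_j}h\Big)\big(F(w_j)-w_j\big)+o(1).
$$

The initial density thus enters only through $q$ masses. Stronger noise removes this dependence.

**Theorem 3.** *Consider the chain (2) with any input (4) for which $\rho_t$ is not constant. If $N\epsilon^2\to\infty$ and $\epsilon^2\log N\to0$, then*

$$
\sup_{h,h'}\|H_Nh-H_Nh'\|_1\to0,
$$

*where the supremum is over probability densities. The final instantaneous firing rate and the steady-state firing rate at $\iota(1)$ both tend to $\rho_1/\iota(1)$. No simplicity assumption is needed.*

*Proof.* Fix $k\ge1$. The Gaussian kernels for $I_n$ and $I_{n+k}$ have relative entropy $O(k^2/(N\epsilon)^2)$. Sum over the $O(N)$ steps and use Pinsker's inequality. Shifting the input by $k$ steps then changes the law of a path, from any fixed state, by

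$$
O\big(k/(\epsilon\sqrt N)\big)=o(1) \tag{14}
$$

in total variation.

We first show that the lifted phase spreads. Choose $s<t$ with $\rho_s\ne\rho_t$, and let $Y(\phi)$ be the lifted state at $t$ of the chain started from $\phi$ at $s$. With probability $1-o(1)$, all $\epsilon|\xi_n|$ are $o(1)$. The random maps in (2) are then increasing lifts of degree one, so

$$
|Y(\phi')-Y(\phi)-(\phi'-\phi)|\le1 .
$$

Recall also that $|T_I^k\phi-\phi-k\rho(I)|<1$.

Run the chain from $\phi$ at time $s$ until $k$ steps after $t$. With high probability, its endpoint is within 2 of $Y(\phi)+k\rho_t$. On the other hand, after its first $k$ steps it is within 2 of $\phi+k\rho_s$. By (14), its remaining steps can be coupled to a chain with the unshifted input. We obtain two copies $Y,Y'$ of $Y(\phi)$ such that

$$
|Y'-Y-k(\rho_t-\rho_s)|\le5
$$

with probability $1-o(1)$. Fix $k$ with $k|\rho_t-\rho_s|\ge7$. One copy then exceeds the other by at least 2 with high probability, although they have the same law. Therefore

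$$
\sup_{\phi,y}\ \mathbb P\big(y<Y(\phi)\le y+2\big)\to0. \tag{15}
$$

Now run two independent chains whose lifted difference lies in $(0,1)$ at time $s$. By (15), the difference leaves $(0,1)$ by time $t$ with probability $1-o(1)$.

Until it leaves, its next value is conditionally Gaussian, with mean in $(0,1)$ and standard deviation at most $C\epsilon$. Given an exit at that step, the overshoot is at most one standard deviation with probability at least $1/2$. Thus, with probability at least $1/3$, the chains are within $C\epsilon$ modulo 1 at the exit time. Their next transition densities then overlap by at least $c$, so they can be made to coincide with that probability.

The constant $c$ does not depend on $s$ or $t$. Since $\rho_t$ is continuous and nonconstant, there are arbitrarily many disjoint closed intervals $[s,t]$ with $\rho_s\ne\rho_t$. Repeating the coupling on them proves the first assertion.

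At the final step, that assertion and (14) with $k=1$ give $\|h_{n+1}-h_n\|_1\to0$. Every weak limit of $h_n$ is therefore invariant under $T_{\iota(1)}$. So is every weak limit of the steady-state densities. The integral of $T_{\iota(1)}-\mathrm{id}$ against any invariant probability measure is $\rho_1$, which completes the proof. ∎

## IV. DISCUSSION

Under the hypotheses of Theorems 1 and 2, the memory of the oscillator is governed by the path of the rotation number and not by elapsed time. Making a sweep slower adds impulses but removes no further states. A sweep that crosses an integer locking region leaves one state, whereas a narrow sweep typically leaves many. For an interval of length $\Delta$ with a uniformly random center, the mean least denominator is asymptotic to $16/(\pi^2\sqrt\Delta)$ as $\Delta\to0$ [17].

These results also answer, for slow inputs and weak noise, the question in [4] about the order of the operators. Monotone order preserves the barriers of Lemma 1. A reversal exchanges upper and lower barriers, which allows the surviving states to merge. Equation (13) gives the resulting rate with no adjustable parameter, so it could be tested without measuring a phase transition curve.

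Several restrictions remain.

- The noise strengths between the two regimes, roughly $N^{-1}\lesssim\epsilon\lesssim N^{-1/2}$, are not covered. We also give no rate of convergence in $N$.
- For a deterministic ramp we prove the rounding form (11), but not the equidistribution of its constants.
- Some condition like simplicity is necessary, since a curve that commutes with a half turn preserves a phase difference of $1/2$ under every input. For the Poincaré oscillator we have verified it only in the cases of Proposition 1.
- Small relaxation rates and $|A|\ge1$ lie outside the order structure used here.
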